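# Model-Learning Techniques for Computing Nash Equilibria of Sequential Games at Rate $N^{-3/2}$

Claude

*Autonomous unpublished manuscript*

We give a randomized algorithm for two-person zero-sum sequential games that accesses the payoff matrix only through matrix-vector products. On uniform treeplexes, its duality gap after $N$ products is of order $N^{-3/2}$ up to logarithmic factors, and the number of signals per round enters only through those logarithms. The bound of Hoda, Gilpin, Peña, and Sandholm is of order $N^{-1}$ and polynomial in the number of signals. The main step is a procedure that learns an arbitrary matrix, normalized by its absolute row and column sums, to spectral error $\tau$ from $\tilde O(\tau^{-2})$ products. We also prove that the exponent $3/2$ is optimal and that no deterministic algorithm attains it.

## 1. Introduction.

In sequence form (von Stengel [22]), a two-person zero-sum game with perfect recall is the saddle-point problem

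$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \langle y,Ax\rangle, \tag{1}$$

where $\mathcal X\subseteq[0,1]^m$ and $\mathcal Y\subseteq[0,1]^n$ are polytopes called treeplexes. A pair of strategies is an $\epsilon$-equilibrium if

$$\operatorname{gap}(x,y):=\max_{v\in\mathcal Y}\langle v,Ax\rangle-\min_{u\in\mathcal X}\langle y,Au\rangle\le\epsilon .$$

In large games, $A$ is often available only implicitly. We call an evaluation of $Au$ or $A^{\mathrm T}v$ at an arbitrary real vector a *product*, and we study how many products are needed to solve (1).

Hoda et al. [6] applied Nesterov's [17] smoothing technique to *uniform treeplexes*. These describe games such as poker, in which each of $r$ rounds consists of one of $k$ signals followed by a fixed decision structure $Q$. Their Theorem 4.3 states that $N$ iterations, of three products each, give

$$\operatorname{gap}(x,y)\le\frac{4\|A\|G}{N+1}\sqrt{\frac{D_QD_{\tilde Q}}{\sigma_Q\sigma_{\tilde Q}}},\qquad G=mn(kMr)(\tilde k\tilde M\tilde r). \tag{2}$$

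Here tildes refer to the second player, $M$ is the largest norm of a point of $Q$, and $D_Q,\sigma_Q$ are the range and strong convexity modulus of a prox-function for $Q$. The dimension $m$ grows like $k^r$.

Better prox-functions were found by Kroer et al. [14] and Farina et al. [4]. Fan et al. [3] obtained a ratio of range to modulus equal to $\ln|\mathcal V|$, where $\mathcal V$ is the set of pure strategies. Soleymani et al. [19] proved this optimal among prox-functions that must handle all feasible reward vectors. For bounded payoffs, the resulting gap is $O(\sqrt{\ln|\mathcal V_{\mathcal X}|\ln|\mathcal V_{\mathcal Y}|}/N)$, and $\ln|\mathcal V|$ still grows like $k^r$.

For matrix games, Karmarkar et al. [9, 10] improved the rate to $\tilde O(N^{-3/2})$. This matches the deterministic lower bound of Kornowski and Shamir [13]; see Wu and Fang [23] for randomized lower bounds. The factors hidden in that rate are polylogarithmic in the number of pure strategies, so on the normal form of a sequential game they are again polynomial in $k^r$.

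We obtain the rate $N^{-3/2}$ with no polynomial dependence on $k$. Let $|A|$ be the entrywise absolute value of $A$, and put

$$\Lambda:=\max\{\langle y,|A|x\rangle: x\in\mathcal X,\ y\in\mathcal Y\}.$$

If the payoffs at the leaves of the game tree lie in $[-1,1]$, then $\Lambda\le1$, because the probabilities of the leaves sum to one. Theorem 4.2 shows that, with high probability, $N$ products give

$$\operatorname{gap}(x,y)=\tilde O\left(\frac{\Lambda\sqrt{w\tilde w}}{N^{3/2}}\right), \tag{3}$$

where $w,\tilde w$ are the dimensions that the two treeplexes would have if $k=\tilde k=1$. The notation $\tilde O$ hides powers of $\log((m+n)N)$. The matrix is arbitrary, so the signals may be correlated in any way. For a fixed decision structure and bounded payoffs, an $\epsilon$-equilibrium therefore takes $\tilde O(\epsilon^{-2/3})$ products.

Three lower bounds complement (3). The exponent $3/2$ cannot be increased. Deterministic algorithms cannot improve on the rate $1/N$ when $k$ is large, in contrast to matrix games. Some polynomial dependence on $w\tilde w$ is also necessary. As in [9, 10], these results count products. The remaining computation is polynomial, but we do not claim a better total running time.

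The plan of learning a model of $A$ and treating the model exactly in a prox step comes from Karmarkar et al. [9, 10]. Their models have low rank. That is not enough here, since a game made of many disjoint subgames can have many large singular values. Our contribution is a different kind of model, and a way of learning it with quadratic dependence on the accuracy. The closest learning result we know is that of Jambulapati et al. [8], who recover structured matrices such as graph Laplacians from products. The sources of the other ingredients are noted where they are used.

Section 2 shows how to use a model, and §3 shows how to learn one. Section 4 proves the bound for treeplexes. Section 5 contains the lower bounds, and §6 discusses what remains open.

## 2. Prox techniques with a model.

Write $K:=m+n$. We work in real arithmetic and allow sampling from standard distributions.

**DEFINITION 2.1.** Positive vectors $a\in\mathbb R^n$ and $c\in\mathbb R^m$ are *weights* for $A$ if

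$$a_i\ge\sum_j|A_{ij}|,\qquad c_j\ge\sum_i|A_{ij}|,\qquad \sum_i a_i\le K^2\min_i a_i,\qquad \sum_j c_j\le K^2\min_j c_j. \tag{4}$$

The *normalization* of a matrix $B$ has entries $B_{ij}/\sqrt{a_ic_j}$. An explicitly known matrix $\hat A$ is a *$\tau$-model* of $A$ if the normalization of $A-\hat A$ has spectral norm at most $\tau$.

The Cauchy–Schwarz inequality gives $\langle v,Au\rangle^2\le(\sum_i a_iv_i^2)(\sum_j c_ju_j^2)$. Hence the zero matrix is a $1$-model. This is the diagonal preconditioning of Pock and Chambolle [18].

**PROPOSITION 2.2.** *Let $\alpha:=\max_{x\in\mathcal X}\langle c,x\rangle$ and $\beta:=\max_{y\in\mathcal Y}\langle a,y\rangle$. Given a $\tau$-model and an integer $J\ge1$, Algorithm 1 uses $4J$ products and returns strategies with gap at most $2\tau\sqrt{\alpha\beta}/J$.*

Algorithm 1 is Tseng's [21] splitting method. Put $\mathcal Z:=\mathcal X\times\mathcal Y$ and $F(x,y):=(A^{\mathrm T}y,-Ax)$. Define $\hat F$ in the same way from $\hat A$, and let $E:=F-\hat F$. Let

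$$D:=\operatorname{diag}\big(\sqrt{\beta/\alpha}\;c,\ \sqrt{\alpha/\beta}\;a\big),\qquad \|z\|_D^2:=\langle z,Dz\rangle .$$

**Algorithm 1** (`solve`$(\hat A,\tau,J)$)

(i) Set $z^0:=0$.

(ii) For $t=0,\dots,J-1$:

- (a) Find $p^t\in\mathcal Z$ such that, for all $u\in\mathcal Z$,
$$\langle \hat Fp^t+Ez^t+\tau D(p^t-z^t),\,p^t-u\rangle\le\tau\sqrt{\alpha\beta}/J .$$
- (b) Set $z^{t+1}:=p^t-(\tau D)^{-1}E(p^t-z^t)$.

(iii) Return the average of $p^0,\dots,p^{J-1}$.

Once $Ez^t$ is known, step (a) needs no products. It is an explicit affine variational inequality, strongly monotone with condition number $O(1+1/\tau)$ in the norm $\|\cdot\|_D$. Projection methods solve it to the stated tolerance in polynomial time.

**PROOF OF PROPOSITION 2.2.** Each iteration applies $E$ twice, which takes four products. By (b), the first argument of the inner product in (a) equals $Fp^t+\tau D(z^{t+1}-z^t)$. Therefore

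$$\langle Fp^t,p^t-u\rangle\le\frac\tau2\Big(\|z^t-u\|_D^2-\|z^{t+1}-u\|_D^2+\|z^{t+1}-p^t\|_D^2-\|z^t-p^t\|_D^2\Big)+\frac{\tau\sqrt{\alpha\beta}}J .$$

Since $\hat A$ is a $\tau$-model, $D^{-1/2}ED^{-1/2}$ has spectral norm at most $\tau$. Thus $\|z^{t+1}-p^t\|_D\le\|z^t-p^t\|_D$. Also $\|u\|_D^2\le2\sqrt{\alpha\beta}$, because the coordinates of $u$ lie in $[0,1]$. Averaging over $t$ gives

$$\frac1J\sum_t\langle Fp^t,p^t-u\rangle\le\frac{2\tau\sqrt{\alpha\beta}}J .$$

If $(x,y)$ is the output and $u=(x',y')$, the left-hand side equals $\langle y',Ax\rangle-\langle y,Ax'\rangle$. Maximizing over $u$ completes the proof. $\square$

## 3. Learning the payoff matrix.

**THEOREM 3.1.** *Let weights for $A$ be given, let $\tau,\delta\in(0,1)$, and put $\ell:=\lceil\log_2(4K/(\tau\delta))\rceil$. There is a randomized algorithm that uses $O(\ell^{15}/\tau^2)$ products and returns a $\tau$-model with probability at least $1-\delta$.*

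The algorithm improves a model whenever it finds a bounded test matrix that correlates with the error, in the manner of Frieze and Kannan [5]. A large spectral error need not provide such a test, because the singular vectors may be concentrated on a few rows or columns. Those rows and columns are set aside and learned later. Le et al. [15] use a related decomposition to analyze random graphs. Our rule for choosing what to set aside resembles the spectral filtering of Dong et al. [2].

Fix the parameters

$$h:=2\ell,\qquad \sigma:=\frac\tau h,\qquad P:=2\cdot10^4\,\ell^2,\qquad \kappa:=2hP,\qquad \gamma:=\frac{\sigma}{8\kappa},$$

and let $s$ be a sufficiently large constant multiple of $\ell$. For nonempty sets $R$ of rows and $C$ of columns, write $a(R):=\sum_{i\in R}a_i$ and $c(C):=\sum_{j\in C}c_j$. By (4),

$$\sum_{i\in R,\,j\in C}|A_{ij}|\le\min\{a(R),c(C)\}\le\mu:=\sqrt{a(R)c(C)}. \tag{5}$$

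Let $B$ be an explicit matrix on $R\times C$. A *core* for $B$ is a pair $R'\subseteq R$, $C'\subseteq C$ such that

$$a(R\setminus R')\le\frac{a(R)}{2h},\qquad c(C\setminus C')\le\frac{c(C)}{2h},$$

and the normalization of $A-B$ on $R'\times C'$ has spectral norm at most $\sigma$. A *witness* against $B$ is a matrix $\Phi\in[-1,1]^{R\times C}$ with $\langle A-B,\Phi\rangle\ge\gamma\mu$, where the inner product is entrywise over $R\times C$.

The next procedure finds one of the two. We write $U_j$ for row $j$ of $U$, and $\|\cdot\|_F$ for the Frobenius norm.

**Algorithm 2** (`inspect`$(R,C,B)$)

(i) Set $R':=R$ and $C':=C$.

(ii) Repeat the following *pass*:

- (a) Let $H$ be the normalization of $A-B$ on $R'\times C'$. Draw a $|C'|\times s$ matrix $\Omega$ with independent $\mathcal N(0,1/s)$ entries. Compute $U:=(H^{\mathrm T}H)^\ell\Omega$ and $V:=HU$.
- (b) If $\|V\|_F\le(\sigma/4)\|U\|_F$, return $(R',C')$.
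- (c) Put $\bar U:=U/\|U\|_F$ and $\bar V:=V/\|V\|_F$. Call column $j$ *heavy* if $\|\bar U_j\|_2^2>\kappa c_j/c(C)$. Call row $i$ *heavy* if $\|\bar V_i\|_2^2>\kappa a_i/a(R)$. Form $U^\circ,V^\circ$ from $\bar U,\bar V$ by setting to zero the rows with heavy indices.
- (d) If $\|\bar U-U^\circ\|_F\le1/16$ and $\|\bar V-V^\circ\|_F\le1/16$, return the matrix with entries
$$\Phi_{ij}:=\frac{\mu\,\langle V_i^\circ,U_j^\circ\rangle}{\kappa\sqrt{a_ic_j}}$$
on $R'\times C'$ and zeros elsewhere.
- (e) Delete the heavy rows from $R'$ and the heavy columns from $C'$.

A pass uses $(2\ell+1)s=O(\ell^2)$ products. Conditional on $H$,

$$\mathbb E\|U_j\|_2^2=\big((H^{\mathrm T}H)^{2\ell}\big)_{jj},\qquad \mathbb E\|V_i\|_2^2=\big((HH^{\mathrm T})^{2\ell+1}\big)_{ii}. \tag{6}$$

Call the pass *accurate* if each of these squared norms lies between $1/2$ and $3/2$ times its expectation. Each is distributed as its expectation times $\chi_s^2/s$. By the standard chi-square tail bound, a pass is inaccurate with conditional probability at most $2Ke^{-s/32}$.

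**LEMMA 3.2.** *Assume $\sum_{i,j}|B_{ij}|\le\mu$ and all passes are accurate. Then `inspect` stops within $P+1$ passes and returns a core or a witness.*

**PROOF.** If $H=0$, the procedure stops at (b). For a pass with $H\ne0$, define

$$Z_1:=\operatorname{tr}(H^{\mathrm T}H)^{2\ell},\qquad Z_2:=\operatorname{tr}(HH^{\mathrm T})^{2\ell+1},\qquad \theta:=\|V\|_F/\|U\|_F .$$

Apply the power mean inequality to the squared singular values of $H$, padded with zeros to length $K$. It gives $Z_2/Z_1\ge(Z_1/K)^{1/(2\ell)}\ge\|H\|_2^2/2$. Accuracy gives $\theta^2\ge Z_2/(3Z_1)$. Hence

$$\|H\|_2/4\le\theta\le\|H\|_2 . \tag{7}$$

We first bound the number of passes. For a positive semidefinite matrix $S$, its principal submatrix $S'$ on an index set $\mathcal J$, and an integer $d\ge1$,

$$\operatorname{tr}(S')^d\le\sum_{j\in\mathcal J}(S^d)_{jj}. \tag{8}$$

To see this, sum Jensen's inequality $\langle u,Su\rangle^d\le\langle u,S^du\rangle$ over an orthonormal eigenbasis of $S'$. Since $H^{\mathrm T}H$ and $HH^{\mathrm T}$ have the same nonzero eigenvalues, (8) shows that deleting rows or columns increases neither $Z_1$ nor $Z_2$.

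Suppose a pass reaches (e) with $\|\bar U-U^\circ\|_F>1/16$. By (6) and accuracy, the heavy columns carry at least a fraction $1/768$ of the trace $Z_1$. By (8), deleting them reduces $Z_1$ by at least that fraction. If instead $\|\bar V-V^\circ\|_F>1/16$, the same argument applies to $Z_2$. So each execution of (e) multiplies $Z_1Z_2$ by at most $1-1/768$.

Initially, (4) and (5) give

$$\|H\|_2\le\frac{2\mu}{\sqrt{\min_i a_i\,\min_j c_j}}\le2K^2,$$

so $Z_1Z_2\le K^2(2K^2)^{8\ell+2}$. A pass that continues beyond (b) has $\|H\|_2>\sigma/4$ by (7), so $Z_1Z_2\ge(\sigma/4)^{8\ell+2}$. Since $8K^2/\sigma\le2^{3\ell}$, the ratio of these two bounds is at most $2^{32\ell^2}$. Thus at most $1+768\cdot32\,\ell^2\ln2\le P$ passes continue beyond (b).

Next, suppose the procedure stops at (b). Then $\|H\|_2\le\sigma$ by (7). In any pass, the heavy rows have weight at most $a(R)/\kappa$ and the heavy columns have weight at most $c(C)/\kappa$. Since $P/\kappa=1/(2h)$, the output is a core.

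Finally, suppose it stops at (d). The definition of heavy indices gives $|\Phi_{ij}|\le1$. We have $\langle\bar V,H\bar U\rangle=\theta$, so (7) yields

$$\langle V^\circ,HU^\circ\rangle\ge\theta-\|H\|_2/8\ge\theta/2>\sigma/8 .$$

Therefore $\langle A-B,\Phi\rangle=(\mu/\kappa)\langle V^\circ,HU^\circ\rangle\ge\gamma\mu$, and the output is a witness. $\square$

We feed the witnesses to the exponentiated gradient update of Kivinen and Warmuth [12].

**Algorithm 3** (`block`$(R,C)$)

(i) Set $\Theta:=0\in\mathbb R^{R\times C}$.

(ii) Repeat:

- (a) Set $B_{ij}:=\mu\sinh(\gamma\Theta_{ij})\big/\sum_{i',j'}\cosh(\gamma\Theta_{i'j'})$.
- (b) Call `inspect`$(R,C,B)$. If it returns a pair $(R',C')$, return $(R',C',B)$.
- (c) Otherwise, add the returned matrix $\Phi$ to $\Theta$.

**LEMMA 3.3.** *If all passes are accurate, then `block` returns a matrix and a core for it after at most $2\ln(2mn)/\gamma^2$ updates.*

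**PROOF.** Step (a) ensures $\sum_{i,j}|B_{ij}|\le\mu$, so Lemma 3.2 applies. Let $\Psi(\Theta):=\ln\sum_{i,j}\cosh(\gamma\Theta_{ij})$. Consider the random variable that takes the value $\pm\Phi_{ij}$ with probability proportional to $e^{\pm\gamma\Theta_{ij}}$. It lies in $[-1,1]$ and has mean $\langle B,\Phi\rangle/\mu$. Hoeffding's lemma and the definition of a witness give

$$\Psi(\Theta+\Phi)-\Psi(\Theta)\le\frac{\gamma\langle B,\Phi\rangle}\mu+\frac{\gamma^2}2\le\frac{\gamma\langle A,\Phi\rangle}\mu-\frac{\gamma^2}2 .$$

After $t$ updates, therefore, $\Psi(\Theta)\le\ln(mn)+\gamma\langle A,\Theta\rangle/\mu-t\gamma^2/2$. By (5),

$$\gamma\langle A,\Theta\rangle/\mu\le\gamma\max_{i,j}|\Theta_{ij}|\le\Psi(\Theta)+\ln2 .$$

Together these imply $t\gamma^2/2\le\ln(2mn)$. $\square$

**PROOF OF THEOREM 3.1.** Let $R$ be the set of unfinished rows, initially all rows. While $R$ is nonempty, perform the following *stage*.

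Start with $C$ equal to the set of all columns. Call `block`$(R,C)$, record its output $(R',C',B)$, and replace $C$ by $C\setminus C'$. Continue until $C$ is empty. Let $R^*$ be the intersection of the sets $R'$ recorded in this stage. For each recorded triple, define $\hat A$ to equal $B$ on $R^*\times C'$. Then replace $R$ by $R\setminus R^*$.

Assume all passes are accurate. Each call at least halves $c(C)$. Since $2^{-h}K^2<1$, condition (4) shows that a stage has at most $h$ calls. It follows that $a(R\setminus R^*)\le a(R)/2$, so there are also at most $h$ stages.

The matrix is thus divided into at most $h$ strips of rows, and each strip into at most $h$ blocks. Each block has normalized spectral error at most $\sigma$. The squared spectral norm is subadditive under horizontal and vertical concatenation, so the total normalized error is at most $h\sigma=\tau$.

We have $\gamma^{-2}=O(\ell^8/\tau^2)$. By Lemmas 3.2 and 3.3, the number of passes is

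$$O\big(h^2P\ell/\gamma^2\big)=O(\ell^{13}/\tau^2).$$

We halt the algorithm if it exceeds this bound, so it always uses $O(\ell^{15}/\tau^2)$ products. The probability that some pass is inaccurate is $O(K\ell^{13}\tau^{-2}e^{-s/32})$. This is at most $\delta$ when $s/\ell$ is a sufficiently large constant. $\square$

## 4. Uniform treeplexes.

We use the polytopes of Hoda et al. [6].

**DEFINITION 4.1.** *Treeplexes* are the sets obtained from standard simplexes by Cartesian products and branching. Branching attaches a treeplex $Q'$ to coordinate $i$ of a treeplex $Q$, producing $\{(x,x'):x\in Q,\ x'\in x_iQ'\}$.

Fix a treeplex $Q\subseteq[0,1]^q$, a set $I$ of $b$ of its coordinates, and an integer $k\ge1$. Let $Q_1$ be the product of $k$ copies of $Q$. Let $\hat Q_r$ be obtained by attaching a copy of $Q_r$ to every coordinate of $Q$ in $I$, and let $Q_{r+1}$ be the product of $k$ copies of $\hat Q_r$. The set $Q_r$ is the *uniform treeplex* $\mathcal Q(Q,I,k,r)$.

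An induction on the construction shows that each coordinate of a treeplex equals $1$ at some point of it. With $\mathbf 1$ the all-ones vector, define

$$\Gamma:=\Big(\max_{x\in\mathcal X}\langle\mathbf 1,|A|x\rangle\cdot\max_{y\in\mathcal Y}\langle y,|A|\mathbf 1\rangle\Big)^{1/2}.$$

**THEOREM 4.2.** *Let $\mathcal X,\mathcal Y$ be treeplexes, let $T\ge1$ be an integer, let $\delta\in(0,1)$, and put $L:=\lceil\log_2((m+n)T/\delta)\rceil$.*

*(i) There is a randomized algorithm that, with no prior knowledge of $A$, uses $O(TL^5)$ products and with probability at least $1-\delta$ returns $(x,y)\in\mathcal X\times\mathcal Y$ such that*

$$\operatorname{gap}(x,y)\le\frac{16\,\Gamma}{T^{3/2}} .$$

*(ii) If $\mathcal X=\mathcal Q(Q,I,k,r)$ and $\mathcal Y=\mathcal Q(\tilde Q,\tilde I,\tilde k,\tilde r)$, then $\Gamma\le\Lambda\sqrt{w\tilde w}$, where*

$$w:=q(1+b+\dots+b^{r-1}),\qquad \tilde w:=\tilde q(1+\tilde b+\dots+\tilde b^{\tilde r-1}).$$

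*In particular, for $\epsilon\le\Lambda$, an $\epsilon$-equilibrium takes $\tilde O\big((w\tilde w)^{1/3}(\Lambda/\epsilon)^{2/3}\big)$ products.*

The proof needs two more lemmas. The first computes weights with the Cauchy sketch of Indyk [7].

**LEMMA 4.3.** *If $A\ne0$, then $O(\log(K/\delta))$ products yield, with probability at least $1-\delta/2$, weights for which the numbers in Proposition 2.2 satisfy $\sqrt{\alpha\beta}\le8\Gamma$.*

**PROOF.** Put $\rho_i:=\sum_j|A_{ij}|$. If $g$ has independent standard Cauchy entries, then $(Ag)_i$ is distributed as $\rho_i$ times a standard Cauchy variable. The absolute value of that variable is below $1/2$ with probability less than $0.3$, and above $2$ with probability less than $0.3$.

Let $a_i^\circ$ be twice the median of $|(Ag)_i|$ over $O(\log(K/\delta))$ independent draws. By Hoeffding's inequality, with probability at least $1-\delta/4$ we have $\rho_i\le a_i^\circ\le4\rho_i$ for all $i$. Set

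$$a_i:=a_i^\circ+\frac1n\max_{i'}a_{i'}^\circ .$$

Then $\sum_i a_i\le n(n+1)\min_i a_i$, so $a$ satisfies (4). Each coordinate attains $1$ on $\mathcal Y$, so $\max_i\rho_i\le\max_{y\in\mathcal Y}\langle\rho,y\rangle$. Consequently, $\beta\le8\max_{y\in\mathcal Y}\langle y,|A|\mathbf 1\rangle$. Construct $c$ in the same way from $A^{\mathrm T}$. $\square$

**LEMMA 4.4.** *Let $w_r:=q(1+b+\dots+b^{r-1})$. Then $\mathcal Q(Q,I,k,r)$ contains a point all of whose coordinates are at least $1/w_r$.*

**PROOF.** For each $i$, choose $e^{(i)}\in Q$ with $e^{(i)}_i=1$. For $r=1$, use the average of these $q$ points in every copy of $Q$. Suppose that $z\in Q_r$ has the stated property. Since $w_{r+1}=q+bw_r$, the point

$$x:=\frac1{w_{r+1}}\Big(\sum_{i=1}^q e^{(i)}+w_r\sum_{i\in I}e^{(i)}\Big)$$

belongs to $Q$. Its coordinates are at least $1/w_{r+1}$, and those in $I$ are at least $w_r/w_{r+1}$. Attach $x_iz$ at each $i\in I$, and use the resulting point in every copy of $\hat Q_r$. $\square$

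**PROOF OF THEOREM 4.2.** (i) If $A=0$, every output has gap zero. Otherwise, compute weights by Lemma 4.3 and put $\tau:=\min\{1,L^5/\sqrt T\}$.

If $\tau=1$, use the model $\hat A=0$. If $\tau<1$, apply Theorem 3.1 with failure probability $\delta/2$. In this case $\ell=O(L)$, so learning takes $O(L^{15}/\tau^2)=O(TL^5)$ products.

Now run `solve` with $J:=TL^5$. By Proposition 2.2, the gap is at most $16\tau\Gamma/J\le16\Gamma/T^{3/2}$.

(ii) Lemma 4.4 provides $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$ with $\mathbf 1\le w\bar x$ and $\mathbf 1\le\tilde w\bar y$. Hence $\langle\mathbf 1,|A|x\rangle\le\tilde w\Lambda$ and $\langle y,|A|\mathbf 1\rangle\le w\Lambda$ for all strategies $x,y$. $\square$

**REMARK 4.5.** To compare with (2), take any $\ell_p$ norms and suppose that $Q,\tilde Q$ are not single points. Then $M,\tilde M\ge1$, so

$$\Gamma\le\sum_{i,j}|A_{ij}|\le mn\|A\|\le G\|A\| .$$

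Strong convexity at the midpoint of two points at distance at least one gives $D_Q/\sigma_Q\ge1/8$, and likewise for $\tilde Q$. Up to logarithmic factors, Theorem 4.2 therefore improves (2) by at least $\sqrt N$ for every matrix. The constant can also be much smaller. For the Texas Hold'em parameters $q=14$, $b=9$, $r=4$ of [6], we have $w=11{,}480$ for every $k$, while $m$ exceeds $10^7$ already at $k=6$.

## 5. Lower bounds.

In this section an algorithm knows $\mathcal X$ and $\mathcal Y$, makes at most $N$ adaptive products, and may otherwise compute without restriction.

**THEOREM 5.1.** *There are absolute constants $c_1,c_2>0$ for which the following holds. Let $\mathcal X,\mathcal Y$ be uniform treeplexes whose generators $Q,\tilde Q$ are not single points.*

*(i) If $k,\tilde k\ge(N+1)(N+2)$, then every deterministic algorithm has gap at least $1/(18(N+1))$ on some matrix with $\Lambda\le1$.*

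*(ii) If $k,\tilde k\ge202(N+2)$, then every randomized algorithm has gap at least $c_1(N+2)^{-3/2}$, with probability at least $2/3$, on some matrix with $\Lambda\le1$.*

*(iii) If $\mathcal X=\mathcal Y$ is the product of $N+1$ simplexes $\Delta_q$ with $q\ge c_2(N+1)^5$, then every randomized algorithm has gap at least $1/(12(N+1))$, with probability at least $2/3$, on some matrix with $\Lambda\le1$.*

In (iii) we have $w=\tilde w=q$. Thus the factor $(w\tilde w)^{1/2}$ in (3) cannot be replaced by $(w\tilde w)^\theta$ for any $\theta<1/20$.

Parts (i) and (ii) use the following embedding. Let $B\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$, with $d\le\min\{k,\tilde k\}$. Since $Q$ is not a point, one of its simplexes has at least two coordinates, and such a coordinate attains both $0$ and $1$. Let $x_{(j)}$ denote this coordinate in the $j$th top-level copy of $Q$. Let $e$ be the indicator vector of a root simplex, so that $\langle e,x\rangle=1$ on $\mathcal X$.

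The linear map $(Sx)_j:=2x_{(j)}-\langle e,x\rangle$ sends $\mathcal X$ onto $[-1,1]^d$, and $|S|x\le3\cdot\mathbf 1$ on $\mathcal X$. Define $\tilde S$ likewise and put

$$A:=\tilde S^{\mathrm T}(BS-ge^{\mathrm T}).$$

Given $g$, a product with $A$ requires one product with $B$. If $B\xi=g$ has a solution in $[-1,1]^d$, the game has value zero. In that case

$$\operatorname{gap}(x,y)\ge\|BSx-g\|_1,\qquad \Lambda\le9\Big(\sum_{i,j}|B_{ij}|+\|g\|_1\Big). \tag{9}$$

In each construction below, we obtain $\Lambda\le1$ by dividing $A$ by a number fixed in advance.

### 5.1. Deterministic algorithms.

We use a resisting oracle as in Nemirovski [16] and Kornowski and Shamir [13], with the links of the chain on disjoint supports.

**PROOF OF THEOREM 5.1(i).** Put $T:=N+1$ and divide $d:=T(T+1)$ coordinates into $T$ groups of size $T+1$. We choose vectors $u_i,v_i$ supported on group $i$, with $\|u_i\|_1=\|v_i\|_1=1$, and set

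$$u_0:=0,\qquad B:=\sum_{i=1}^T v_i(u_i-u_{i-1})^{\mathrm T},\qquad g:=v_1 .$$

Fix $v_1$ in advance. Allow step $t$ to request both $B\xi^t$ and $B^{\mathrm T}\eta^t$. On receiving this request, choose $u_t$ orthogonal to $\xi^1,\dots,\xi^t$ and $v_{t+1}$ orthogonal to $\eta^1,\dots,\eta^t$. The group size makes this possible. All later vectors will also be orthogonal to these requests, so the answers involve only vectors already chosen.

When the algorithm outputs $(x,y)$, choose $u_T$ orthogonal to $\xi^1,\dots,\xi^N$ and to $\xi:=Sx$. The vector $\sum_i\operatorname{sign}(u_i)$ lies in the cube and is mapped by $B$ to $g$. However,

$$\|B\xi-g\|_1=|\langle u_1,\xi\rangle-1|+\sum_{i=2}^T|\langle u_i-u_{i-1},\xi\rangle|\ge1 .$$

By (9), the gap is at least $1$ and $\Lambda\le18T$. $\square$

### 5.2. Randomized algorithms.

By averaging, it suffices to analyze a deterministic algorithm on a random matrix. We use the following standard property of Gaussian matrices; compare Braverman et al. [1] and Sun et al. [20].

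**LEMMA 5.2.** *Let $\Omega$ have independent standard Gaussian entries. After any sequence of adaptive products, let $\mathcal U$ and $\mathcal W$ be the spans of the vectors submitted to $\Omega$ and $\Omega^{\mathrm T}$, respectively. Conditional on the answers, the block of $\Omega$ from $\mathcal U^\perp$ to $\mathcal W^\perp$ is standard Gaussian, and the rest of $\Omega$ is determined.*

**PROOF.** Use induction on the number of products. Each product reveals an orthogonal projection of the remaining Gaussian block, and the projection is chosen using only earlier answers. The complementary projection is independent of it. $\square$

We may assume that each submitted vector has unit length and is orthogonal to the earlier ones on the same side. Requests in the span of earlier ones are answered from memory. The next proof compares Gaussian matrices of two slightly different shapes, in the spirit of the rank-testing bound in [20].

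**PROOF OF THEOREM 5.1(ii).** Put $p:=101(N+2)$, and let $\Omega=[\,\omega\ \ \Omega_0\,]$ be a standard Gaussian $p\times(p+1)$ matrix with first column $\omega$. Consider an algorithm that receives $\omega$, makes $N$ products with $\Omega_0$, and outputs $z\in\mathbb R^p$. We claim that

$$\Pr\big(\|\Omega_0z-\omega\|_2\le1/3\big)\le1/10+1/18. \tag{10}$$

Count the disclosure of $\omega$ and the evaluation of the residual as products, so that there are at most $N+2$ products with $\Omega$. We simulate their answers using a standard Gaussian $(p+2)\times(p+1)$ matrix $\Omega'$.

Let $\mathcal S\subseteq\mathbb R^p$ be the span of all vectors submitted to $\Omega^{\mathrm T}$ and all answers attributed to $\Omega$. The simulation maintains a linear isometry $\varphi:\mathcal S\to\mathbb R^{p+2}$ and answers as follows.

- For a request $\Omega^{\mathrm T}v$, it extends $\varphi$ isometrically to $v$ if necessary, and answers $\Omega'^{\mathrm T}\varphi(v)$.
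- For a request $\Omega u$, it computes $\Omega'u$ and its component $f$ orthogonal to $\varphi(\mathcal S)$. It extends $\varphi$ by mapping a uniformly random unit vector of $\mathcal S^\perp$ to $f/\|f\|_2$, and answers $\varphi^{-1}(\Omega'u)$.

Apply Lemma 5.2 to $\Omega$ and to $\Omega'$, given the same earlier requests and answers. The real and simulated answers to $\Omega^{\mathrm T}v$ have the same distribution. For $\Omega u$, the components in $\mathcal S$ have the same distribution. The components in $\mathcal S^\perp$ are independent of those in $\mathcal S$ and have uniform directions. Their squared lengths have laws $\chi^2_\nu$ in the real process and $\chi^2_{\nu+2}$ in the simulation, where $\nu=p-\dim\mathcal S\ge100(N+2)$.

The ratio of the second density to the first at a point $t$ is $t/\nu$. By Jensen's inequality,

$$\mathrm{KL}(\chi^2_{\nu+2}\,\|\,\chi^2_\nu)\le\ln(1+2/\nu)\le2/\nu .$$

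The chain rule bounds the divergence between the two transcripts by $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

In the simulation, the norm of the residual is at least the distance from the first column of $\Omega'$ to the span of its other $p$ columns. The square of this distance has law $\chi_2^2$, and $\Pr(\chi_2^2\le1/9)\le1/18$. This proves (10).

The null direction of $\Omega$ is uniformly distributed. Hence $z^*:=\Omega_0^{-1}\omega$ has squared norm distributed as $\chi_p^2/\chi_1^2$, with independent numerator and denominator. We have $\Pr(\chi_1^2\le1/100)\le0.08$. Together with Chebyshev's inequality, this shows that

$$\|z^*\|_2\le20\sqrt p\qquad\text{and}\qquad\|\Omega\|_F\le2p \tag{11}$$

hold with probability at least $0.9$.

By Kashin's [11] theorem, there are an absolute constant $\kappa_0>0$ and a $2p\times p$ matrix $W$ with orthonormal columns such that $\|Wv\|_1\ge\kappa_0\sqrt p\,\|v\|_2$ for all $v$. Comparing support functions shows that $W^{\mathrm T}[-1,1]^{2p}$ contains the Euclidean ball of radius $\kappa_0\sqrt p$. Use the embedding with

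$$d:=2p,\qquad B:=(20/\kappa_0)\,W\Omega_0W^{\mathrm T},\qquad g:=W\omega .$$

Under (11), the system $B\xi=g$ has a solution in the cube, and (9) gives $\Lambda=O(p^2)$. An output $(x,y)$ determines $z:=(20/\kappa_0)W^{\mathrm T}Sx$. By (9)–(11), with probability at least $2/3$ both (11) and

$$\operatorname{gap}(x,y)\ge\|W(\Omega_0z-\omega)\|_1\ge\kappa_0\sqrt p/3$$

hold. Dividing $A$ by a suitable constant times $p^2$ completes the proof. $\square$

### 5.3. Large action sets.

The last construction hides a pointer-chasing problem in Gaussian noise.

**PROOF OF THEOREM 5.1(iii).** Put $T:=N+1$ and $\zeta:=1/(32T\sqrt{\ln q})$. Let $p_0:=1$, and draw $p_1,\dots,p_T$ independently and uniformly from $\{1,\dots,q\}$. With independent standard Gaussian $q\times q$ matrices $\Omega_i$ and coordinate vectors $e_j$, define

$$B_i:=\zeta\Omega_i-e_{p_{i-1}}e_{p_i}^{\mathrm T},\qquad \langle y,Ax\rangle:=\sum_{i=1}^T\langle y^i,\,x^{i-1}+B_ix^i\rangle .$$

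Here $x^i,y^i\in\Delta_q$ for $i\ge1$, and $x^0:=\langle\mathbf 1,x^1\rangle e_1$.

Except with probability $2Tq^{-6}$, all entries of all the matrices $\zeta\Omega_i$ have absolute value at most $1/(8T)$. On this event $\Lambda\le3T$, and the strategy $x^i=e_{p_i}$ shows that the value is at most $1/8$. Against any $x$, the strategy $y^i=e_{p_{i-1}}$ earns at least

$$\sum_{i=1}^T\big(x^{i-1}_{p_{i-1}}-x^i_{p_i}\big)-\frac18=\frac78-x^T_{p_T}.$$

So the gap is at least $1/4$ whenever $x^T_{p_T}\le1/2$.

A product with $A$ can be answered from one product with each $B_i$. We orthonormalize the requests separately for each $i$ and each side. Condition on the pointers and the earlier answers. By Lemma 5.2, the new part of an answer is Gaussian on a known subspace, with variance $\zeta^2$ in every direction. Its mean has norm at most $|u_{p_i}|$ for a request $B_iu$, and at most $|v_{p_{i-1}}|$ for a request $B_i^{\mathrm T}v$.

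Consider the modified process in which these means are set to zero at step $t$ for all $i>t$. In that process, the requests at step $t$ are independent of $p_t,\dots,p_T$. Each omitted mean therefore has expected squared norm at most $1/q$. By the chain rule, the divergence of the modified joint law of pointers and answers from the real one is at most

$$\frac{T^2}{2\zeta^2q}=\frac{512\,T^4\ln q}{q}\le\frac1{50},$$

provided $c_2$ is large enough. The total variation distance is then at most $1/10$.

In the modified process the output is independent of $p_T$, so $x^T_{p_T}>1/2$ has probability at most $1/q$. In the real process, therefore, the noise bound holds and the gap is at least $1/4$ with probability at least $0.9-1/q-2Tq^{-6}\ge2/3$. Dividing $A$ by $3T$ completes the proof. $\square$

## 6. Conclusions and future research.

For uniform treeplexes with a fixed decision structure and sufficiently many signals, the best gap attainable with $N$ products is $N^{-3/2}$, up to logarithmic factors in $N$ and the dimension. Reaching it requires randomization, since the rate $1/N$ of the smoothing technique is optimal for deterministic algorithms.

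Two questions remain. The best exponent of $w\tilde w$ in (3) lies between $1/20$ and $1/2$, and we have not determined it. Also, our models are dense and our constants are large, so the algorithm is not a practical replacement for the method of [6]. It would be useful to learn equally accurate models with much less computation between products.
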